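\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\range}{\operatorname{\mathcal R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\GLp}{\mathrm{GL}^{+}(n,\mathbb R)}

\title{\huge Energy Bounds for Steering a Linear Stochastic System
to a Prescribed Transition Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without noise, state feedback can give a controllable linear system any
transition matrix $\Phi\in\GLp$. Chen, Georgiou and Pavon showed that
the resulting controllability of covariances survives additive noise.
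We bound the energy needed to retain the map itself, in the sense that
$\E|x(T)-\Phi x(0)|^2\le\delta$, for nonzero noise and a nondegenerate
Gaussian initial state. For linear feedback the exact order is
$\delta^{-1}\log^2(1/\delta)$ if the noise lies in the input channel,
and $\delta^{-2d-1}$ if it reaches $d\ge1$ integrations beyond it. In
the second case nonlinear state feedback lowers the exponent to the
optimal value $2d$, provided that $d\ge2$ or there are at least two
inputs. If the two channels coincide and there are fewer inputs than
states, the least energy of a state feedback has exact order
$\delta^{-r/(n+\nu)}\log(1/\delta)$ for every matrix $\Phi$ of rank
$r\ge1$, where $\nu$ is the sum of the squared controllability indices.
A controller with memory then needs only $O(\log(1/\delta))$.
\end{abstract}

\section{Introduction}

Finite-horizon covariance steering, as formulated by Chen, Georgiou and
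Pavon \cite{CGP}, concerns the system
\begin{equation}
 \dd x=(Ax+Bu)\,\dd t+G\,\dd w,\qquad x(0)\sim N(0,\Sigma_0).
 \label{eq:sde}
\end{equation}
Here $x\in\R^n$, $u\in\R^m$, and $w$ is a standard Wiener process
independent of $x(0)$. We assume throughout that $(A,B)$ is
controllable, that $B$ and $G$ have full column rank, and that
$\Sigma_0\succ0$ and $Q:=GG^\T\ne0$.

The addendum \cite{Addendum} gives two proofs that every positive
definite terminal covariance can be reached. One is an induction on
endpoint jets. The other starts from a theorem of Abdelgalil and
Georgiou \cite[Theorem~3]{AG}: given $T>0$ and $\Phi\in\GLp$, some
piecewise smooth gain $K$ takes the solution of
\begin{equation}
 \dot\Psi=(A+BK(t))\Psi,\qquad \Psi(0)=I,
 \label{eq:trans}
\end{equation}
to $\Psi(T)=\Phi$. That theorem prescribes the destination of every
initial state. Its extension to noise in \cite{Addendum} retains only
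the terminal distribution. We ask what it costs to retain the
destinations as well.

Since $Q\neq0$, no bounded gain gives $x(T)=\Phi x(0)$ exactly. We
therefore minimize the energy subject to a bound on the error,
\[
 \En:=\E\int_0^T|u|^2\,\dd t,\qquad \E|x(T)-\Phi x(0)|^2\le\delta .
\]
Let $\En_{\rm mem}\le\En_{\rm fb}\le\En_{\rm lin}$ be the infima over,
respectively, all adapted controls, state feedback laws $u=k(t,x)$, and
linear laws $u=K(t)x$ with $K$ bounded and measurable. A state feedback
law is a locally bounded Borel function, locally Lipschitz in $x$
uniformly in $t$, whose closed loop does not explode.

Two integers govern these quantities. The \emph{depth} of the noise is
the least $d\ge0$ with
\[
 \range(Q)\subseteq\range([B,AB,\ldots,A^dB]),
\]
where $\range$ denotes the range. The other is
$\nu:=\kappa_1^2+\cdots+\kappa_m^2$, where the $\kappa_j$ are the
controllability indices of $(A,B)$. With $L:=\log(1/\delta)$, we prove
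the following as $\delta\to0$.
\begin{enumerate}
\item If $\Phi\in\GLp$, then $\En_{\rm lin}\asymp\delta^{-1}L^2$ for
$d=0$ and $\En_{\rm lin}\asymp\delta^{-2d-1}$ for $d\ge1$.
\item If $\Phi\in\GLp$, $d\ge1$ and $(m,d)\ne(1,1)$, then
$\En_{\rm mem}\asymp\delta^{-2d}$, and $\En_{\rm fb}$ has the same
order up to a power of $L$.
\item If $\range(Q)=\range(B)$, $m<n$, and $\Phi$ is any matrix of rank
$r\ge1$, then $\En_{\rm mem}=O(L)$ whereas
\[
 \En_{\rm fb}\asymp\delta^{-r/(n+\nu)}L .
\]
\end{enumerate}
For the canonical single-input pair of \cite{Addendum} and invertible
$\Phi$, the last exponent is $1/(n+1)$. For example, consider returning
a triple integrator to its initial state. With noise in the input
channel, linear and nonlinear feedback cost $\delta^{-1}L^2$ and
$\delta^{-1/4}L$. With $Q=I$ they cost $\delta^{-5}$ and, up to
logarithms, $\delta^{-4}$. Returning the covariance alone has a fixed
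finite cost.

Besides \cite{Addendum,AG}, the closest works in control are the
reachability analyses of Liu and Tsiotras \cite{LT} and of Liu, Zhang
and Tsiotras \cite{LZT}. Their subject is which covariances and
transition matrices can be reached. In generative modeling, De~Bortoli
et al.\ \cite{DB} observed that the Markovian projection of a mixture of
bridges generally alters its endpoint coupling, and they restored the
coupling by letting the drift remember $x(0)$. The idea that
quantization can beat linear laws when the controller forgets the past
is due to Witsenhausen \cite{Wit} and to Mitter and Sahai \cite{MS}.
Our constructions also borrow random coding and greedy packing from
information theory.

We treat chains of integrators first, and pass to arbitrary
controllable pairs in Section~\ref{sec:general}.

\subsection{The canonical setting}

Until Section~\ref{sec:general}, $T=1$ and $(A,B)$ is a direct sum of
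chains of $\kappa_1,\ldots,\kappa_m$ integrators. The letters $c,C$
denote positive constants that depend only on the data, and $\delta$ is
sufficiently small. In upper bounds it suffices to attain error
$C\delta$, with $\delta$ a power of $1/2$. We write $\|\cdot\|_2$ for
the root mean square of a random vector or matrix.

The \emph{level} $\ell_i$ of $x_i$ is the number of integrations that
separate it from its input. Thus $\sum_i(2\ell_i-1)=\nu$, and $d+1$ is
the highest level at which $G$ has a nonzero row. The matrices
$D_s:=\diag(s^{\ell_i-1/2})$ satisfy
\[
 D_s^{-1}AD_s=A/s,\quad D_s^{-1}B=B/\sqrt s,\quad \det D_s=s^{\nu/2}.
\]
Hence the reachability Gramian is $W_s=D_sW_1D_s$. This is the usual
scaling of fast controls; cf.\ \cite{Seidman}.

An \emph{arc} is a noise-free trajectory of least energy between two
points. By scaling, the arc from $a$ to $b$ on $[0,s]$ obeys
\begin{equation}
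 \sqrt s\,|u(t)|+|D_s^{-1}(x(t)-e^{tA}a)|
 \le C|D_s^{-1}(b-e^{sA}a)|.
 \label{eq:arc}
\end{equation}

\section{The cost of linear feedback}

Noise that enters while $\Psi$ is large has little effect on the
terminal state. Our first lemma makes $\Psi$ large quickly. Its gain is
the Gaussian case of the probability flow of a diffusion \cite{Song}.
Put $\vartheta(t):=\min\{t,1-t,1/3\}$.

\begin{lemma}\label{lem:magnify}
Let $\Phi\in\GLp$. Let $\rho\ge0$ be continuous on $[0,1/3]$, with
$\rho(1/3)\ge1$, $\rho(t)\sqrt t$ nondecreasing and $\rho(t)/\sqrt t$
nonincreasing. There is a piecewise continuous gain for which
$\Psi(1)=\Phi$ and
\begin{equation}
 \Psi\Psi^\T\succeq c\bigl(I+\rho(\vartheta)D_\vartheta^2\bigr),\quad
 \|K\Psi\|^2\le\frac{C\rho(\vartheta)^2}{1+\vartheta\rho(\vartheta)}
 \label{eq:magnify}
\end{equation}
on $[0,1]$, with constants independent of $\rho$.
\end{lemma}

\begin{proof}
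On $[0,1/3]$ solve $\dot S=AS+SA^\T+\rho BB^\T$ with $S(0)=I$, and set
$K=\frac12\rho B^\T S^{-1}$. Then $\Psi\Psi^\T=S$. Since
$\rho(s)\ge\rho(t)/2$ for $s\in[t/2,t]$,
\[
 S(t)\succeq e^{tA}e^{tA^\T}+\tfrac12\rho(t)W_{t/2}.
\]
Together with $\|K\Psi\|^2=\frac14\rho^2\|B^\T S^{-1}B\|$, this gives
\eqref{eq:magnify}. Moreover $\int_0^{1/3}\rho\le\rho(1/3)$, so all
eigenvalues of $S(1/3)$ are comparable to $\rho(1/3)$.

Let $\tilde\Psi$ be the same construction for $(-A,-B)$, and put
$\Psi(t)=\tilde\Psi(1-t)\Phi$ on $[2/3,1]$. The matrix
$\Psi(2/3)\Psi(1/3)^{-1}$ lies in a compact subset of $\GLp$ that does
not depend on $\rho$. By \cite[Theorem~3]{AG}, each point $M_0$ of this
set is reached by \eqref{eq:trans} in time $1/3$. For $M$ near $M_0$,
add to that trajectory the matrix arc from $0$ to $M-M_0$. The sum stays
invertible, so it is generated by a gain bounded locally uniformly in
$M$. By compactness the middle third can be crossed with $\|K\|\le C$,
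and \eqref{eq:magnify} persists there.
\end{proof}

\begin{proposition}\label{prop:linear}
If $\Phi\in\GLp$, then
\[
 \En_{\rm lin}\asymp
 \begin{cases}\delta^{-1}L^2,&d=0,\\ \delta^{-2d-1},&d\ge1.\end{cases}
\]
\end{proposition}

\begin{proof}
Under linear feedback,
\begin{equation}
 x(t)=\Psi(t)\Bigl(x(0)+\int_0^t\Psi^{-1}G\,\dd w\Bigr),
 \label{eq:voc}
\end{equation}
and the two terms are independent. Suppose the error is at most
$\delta$. Then $\|\Psi(1)-\Phi\|\le C\sqrt\delta$, so $\Psi(1)^{-1}$ is
bounded, and
\[
 \int_0^1\|\Psi^{-1}G\|^2\dd t\le C\delta,\qquad
 \int_0^1\|K\Psi\|^2\dd t\le C\En .
\]
Choose a nonzero row $G_i$ of $G$ with $\ell_i=d+1$, and let $a(t)$ be
the length of the $i$th row of $\Psi(t)$. From
$|G_i|\le a\|\Psi^{-1}G\|$ we obtain $\int_0^1a^{-2}\le C\delta$.

Integrating \eqref{eq:trans} gives $a(t)\le C(1+\sqrt\En\,t^{d+1/2})$.
Hence $a\le C$ for $t\le\min\{1,\En^{-1/(2d+1)}\}$, which forces
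$\En\ge c\delta^{-2d-1}$. If $d=0$, we also have
$|\dot a|\le\|K\Psi\|$, $a(0)=1$ and $\max a\ge c\delta^{-1/2}$. Thus
\[
 cL\le\log\max a\le\int_0^1\frac{|\dot a|}{a}\,\dd t
 \le C\sqrt{\En\delta}.
\]
This proves the lower bounds.

For the gain of Lemma~\ref{lem:magnify}, both the error and
$\int_0^1\|\Psi^{-1}G\|^2$ are at most
\[
 C\int_0^1\frac{\dd t}{1+\rho(\vartheta)\vartheta^{2d+1}} .
\]
This is bounded, so \eqref{eq:voc} gives $\En\le C\int_0^1\|K\Psi\|^2$.
If $d=0$, take the constant $\rho=L/\delta$. The error is at most
$C\rho^{-1}\log\rho\le C\delta$, and the energy is at most
$C\rho\log\rho\le CL^2/\delta$. If $d\ge1$, take
\[
 \rho(t)=\delta^{-2d-1}\min\bigl\{\sqrt{t/\delta},\sqrt{\delta/t}\bigr\}.
\]
The error is at most
$C\delta+C\int_\delta^\infty(\delta/t)^{2d+1/2}\dd t\le C\delta$, and
the energy is at most
$C\int_0^1\rho(\vartheta)\vartheta^{-1}\dd t\le C\delta^{-2d-1}$.
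\end{proof}

\begin{remark}
Error and energy are continuous under bounded almost-everywhere
convergence of $K$. Proposition~\ref{prop:linear} therefore remains
true if $K$ must be smooth with prescribed finite endpoint jets.
\end{remark}

\section{The removal of memory}

Our nonlinear laws come from controllers that have memory, but whose
destination can be read off the current state. We remove the memory
with Gy\"ongy's mimicking theorem \cite{Gy}, in the form of
\cite[Corollary~3.7]{BS}: if $\dd X=b\,\dd t+G\,\dd w$ with $b$ adapted
and $\E\int_0^1|b|\,\dd t<\infty$, then the equation with drift
$\E[b(t)\mid X(t)=x]$ and the same $G$ has a weak solution whose law at
each fixed time is that of $X(t)$.

A \emph{decoder} is a map $f:[0,1]\times\R^n\to\R^n$ with
\[
 f(0,x)=\Phi x,\qquad f(1,x)=x .
\]
It may jump at finitely many times, including $t=1$. Between these times
it must extend to a $C^{1,2}$ function on the closed interval, with
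$\nabla f$, $\nabla^2f$ and $\partial_tf/(1+|x|)$ bounded. Along a
solution $(\bar x,\bar u)$ of \eqref{eq:sde}, the process
$f(t,\bar x(t))$ has jumps $\Delta_q$ and drift
\[
 \mathcal Lf=\partial_tf+\nabla f\,(A\bar x+B\bar u)
 +\tfrac12\textstyle\sum_{i,j}Q_{ij}\partial_i\partial_jf .
\]
We measure its variation by
\[
 V:=\sum_q\|\Delta_q\|_2+\int_0^1\!\|\mathcal Lf\|_2\,\dd t
 +\Bigl(\int_0^1\!\|\nabla f\,G\|_2^2\,\dd t\Bigr)^{1/2}\!.
\]

\begin{lemma}\label{lem:forget}
Let $\bar u$ be a causal function of $x(0)$ and $w$, with energy
$\bar\En$ and $\sup_t\|\bar u(t)\|_2<\infty$. For every decoder and
every $\epsilon>0$, some state feedback law, smooth in $x$, has energy
at most $\bar\En+\epsilon$ and error at most $V^2+\epsilon$.
\end{lemma}

\begin{proof}
For small $\eta>0$, run $(\bar x,\bar u)$ from the initial law
$N(0,\Sigma_0-\eta^2I)$. Set $\tilde x=\bar x+\eta e^{tA}Z$, with $Z$
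standard normal and independent. Then $(\tilde x,\bar u)$ solves
\eqref{eq:sde} with the correct initial law. If $\varphi_t$ is the
density of $\eta e^{tA}Z$, then
\[
 k(t,x):=\E[\bar u(t)\mid\tilde x(t)=x]
 =\frac{\E[\bar u(t)\varphi_t(x-\bar x(t))]}{\E\varphi_t(x-\bar x(t))}.
\]
Uniformly in $t$, the numerator and denominator have bounded
$x$-derivatives of every order, and the denominator is bounded below on
compact sets. The mimicking theorem supplies a solution $x$ of the
closed loop with the marginals of $\tilde x$. It is the only solution,
because $k$ is locally Lipschitz. By Jensen's inequality its energy does
not exceed that of $\bar u$.

It\^o's formula for $f(t,x(t))$ writes $x(1)-\Phi x(0)$ as a sum of
jumps, a drift integral and a martingale. The norms of the jumps and of
the martingale depend only on the marginals. The drift is affine in the
input, so Jensen's inequality applies to it. The error is therefore at
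most $V^2$, with $V$ evaluated along $(\tilde x,\bar u)$. As
$\eta\to0$, the density of $N(0,\Sigma_0-\eta^2I)$ relative to
$N(0,\Sigma_0)$ tends boundedly to one. Dominated convergence completes
the proof.
\end{proof}

\section{The case of distinct channels}

We first build a regulator that uses few different maneuvers. The
\emph{stages} of length $s=\delta,2\delta,4\delta,\ldots,1/4$ are the
intervals $[s,2s]$ and $[1-2s,1-s]$. They tile $[\delta,1-\delta]$. Put
\[
 F_s:=\diag\bigl(s^{\max\{\ell_i-d,1\}-1/2}\bigr),
\]
and obtain $\hat F_s$ by raising to $\sqrt\delta$ every diagonal entry
below that value. For $\iota\in\Z^n$, let $\beta_\iota$ be the arc from
$F_s\iota$ to $0$ on $[1-2s,1-s]$, and let $\beta_\iota=0$ on $[s,2s]$.

\begin{lemma}\label{lem:regulate}
Let $d\ge0$ and $|y(0)|\le\sqrt{n\delta}$. The system
$\dd y=(Ay+Bv)\dd t+G\,\dd w$ has a causal control $v$, vanishing
outside $[1/2,1-\delta]$, with the following properties.
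\begin{enumerate}
\item[(a)] $\E|v(t)|^4\le Cs^{-4d-2}$ on a stage of length $s$.
\item[(b)] $\|y(t)\|_2\le C\sqrt\delta$ for $t\notin(\delta,1-\delta)$.
\item[(c)] For each $t$ in a stage, with probability at least
$1-Ce^{-cL^2}$ there is $|\iota|\le L$ such that
$|\hat F_s^{-1}(y(t)-\beta_\iota(t))|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|F_s^{-1}AF_s\|\le1/s$ and $\|F_s^{-1}G\|\le C/\sqrt s$. So
the response to noise over a time at most $2s$, multiplied by
$F_s^{-1}$, is Gaussian with bounded covariance. This proves (b) and (c)
in the first half of $[0,1]$.

At the start of each stage in the second half, let $\iota$ be the
integer part of $F_s^{-1}y$, and apply the control of $\beta_\iota$.
Then $y-\beta_\iota$ is the free response to the rounding error and the
noise. Hence $F_s^{-1}(y-\beta_\iota)$ is a bounded vector plus a
Gaussian vector of bounded covariance. Since $\beta_\iota$ ends at zero,
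the next $\iota$ has uniform Gaussian tails. So does the first $\iota$,
which is computed from $y(1/2)$. Finally, $\|D_s^{-1}F_s\|\le s^{-d}$
and \eqref{eq:arc} give
\begin{equation}
 \sqrt s\,|v|+|D_s^{-1}\beta_\iota|\le C|\iota|s^{-d}.
 \label{eq:beta}
\end{equation}
As $\|F_\delta\|=\sqrt\delta$, all three claims follow.
\end{proof}

The regulator has energy at most $C\sum_ss^{-2d}$. Taking $y(0)=0$ and
adding the arc from $x(0)$ to $\Phi x(0)$, we get for every $\Phi$
\begin{equation}
 \En_{\rm mem}\le CL\ \ (d=0),\qquad
 \En_{\rm mem}\le C\delta^{-2d}\ \ (d\ge1).
 \label{eq:mem}
\end{equation}

\begin{proposition}\label{prop:distinct}
If $d\ge1$, then $\En_{\rm mem}\asymp\delta^{-2d}$. If in addition
$\Phi\in\GLp$ and $(m,d)\ne(1,1)$, then
\[
 c\,\delta^{-2d}\le\En_{\rm fb}\le\delta^{-2d}L^C .
\]
\end{proposition}

\begin{proof}
Take $i$ with $\ell_i=d+1$ and $G_i\ne0$. The $i$th entry of
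$x(1)-\Phi x(0)$ is the sum of a term known at time $1-h$, an orthogonal
noise term of variance at least $ch$, and a control term of norm at most
$h^{d+1/2}\sqrt\En$. Thus
$\sqrt\delta\ge\sqrt{ch}-h^{d+1/2}\sqrt\En$. The choice $h=4\delta/c$
gives $\En\ge c\delta^{-2d}$ for every adapted control.

For the upper bound on $\En_{\rm fb}$, apply Lemma~\ref{lem:magnify}
with the constant $\rho=\Lambda^2\delta^{-2d}$, where
$\Lambda=L^{2n+2}$. We will round $x(0)$ to a point $z_j$ and regulate
about $\Psi(t)z_j$. The points must be chosen so that these motions
cannot be confused.

\emph{Step 1: the dangerous differences have small volume.}
Let $\mathcal D$ be the symmetric set of those $\xi\in\R^n$ for which
\[
 \chi(t):=\hat F_s^{-1}\bigl(\Psi(t)\xi-\beta_\iota(t)\bigr)
\]
has length at most $4L$ for some stage, some $t$ in that stage, and some
$|\iota|\le2L$. On a stage of length $s$, \eqref{eq:magnify} gives
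$\|K\|\le C\sqrt{\rho/s}$ and $\|KD_s\|\le C/\sqrt s$. Hence
\[
 \|K\hat F_s\|\le CN/\sqrt s,\qquad N:=s^{-d}+\sqrt{\delta\rho}.
\]
If $v$ is the control of $\beta_\iota$, then
\[
 \dot\chi=\hat F_s^{-1}(A+BK)\hat F_s\chi
 +\hat F_s^{-1}B(K\beta_\iota-v).
\]
Using $\|\hat F_s^{-1}A\hat F_s\|\le1/s$,
$\hat F_s^{-1}B=B/\sqrt s$ and \eqref{eq:beta}, we find
$|\dot\chi|\le C(N/s)(|\chi|+L)$. If $|\chi|\le4L$ somewhere in the
stage, then $|\chi|\le CL$ at one of $\lceil N\rceil+1$ equally spaced
times. By \eqref{eq:magnify}, one stage and one $\iota$ thus contribute
at most $CL^n\delta^{n/2}N\prod_iq_i$ to the volume of $\mathcal D$,
where
\[
 q_i:=\frac{(\hat F_s)_{ii}}
 {\sqrt\delta\,\max\{1,\sqrt\rho\,s^{\ell_i-1/2}\}} .
\]

Write $s=\sigma\delta$ and $g=\min\{\sqrt\sigma,\delta^{-1/6}\}\ge1$.
Then
\begin{align*}
 q_i&\le s^{1-\ell_i}/\sqrt{\delta\rho}\le\sqrt\delta/\Lambda
   &&(\ell_i\le d),\\
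 q_i&\le\min\{\sqrt\sigma,\sigma^{-d}\delta^{-1/2}\}\le g
   &&(\ell_i=d+1),\\
 q_i&\le1&&(\ell_i\ge d+2).
\end{align*}
The last line is clear when $(\hat F_s)_{ii}=\sqrt\delta$. Otherwise
$s\ge\delta^{1/3}$, and $q_i\le\sigma^{-d}\delta^{-1/2}\le1$.

Let $n_0$ be the number of coordinates of level at most $d$. The
hypothesis $(m,d)\neq(1,1)$ says that $n_0\ge2$. At most $n_0$
coordinates have level $d+1$. For one coordinate of level $1$ we use
$Nq_i\le1+1/(\sigma\sqrt\delta)$. The product of the other factors is at
most $(\sqrt\delta/\Lambda)^{n_0-1}g^{n_0}\le\sqrt\delta\,g^2/\Lambda$.
Therefore
\[
 N\prod_iq_i\le\frac{\sqrt\delta\,g^2+g^2/\sigma}{\Lambda}
 \le\frac2\Lambda .
\]
There are at most $CL$ stages and $CL^n$ values of $\iota$, so
$\operatorname{vol}\mathcal D\le C\delta^{n/2}/L$.

\emph{Step 2: choice of the points.}
Take the half-open cubes of a grid of mesh $\sqrt\delta$ that meet the
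ball $|x|\le L$. Choose successively a point $z_j$ in each, so that
$z_j-z_{j'}\notin\mathcal D$ for $j'<j$. Any translate of a cube
contains at most $2^n$ earlier points. By Fubini's theorem, the excluded
part of the $j$th cube has volume at most
$2^n\operatorname{vol}\mathcal D<\delta^{n/2}$, so the choice is
possible.

Let $\mathcal T_j$ consist of the pairs $(t,x)$, with $t$ in a stage,
such that
\[
 |\hat F_s^{-1}(x-\Psi(t)z_j-\beta_\iota(t))|\le L
 \quad\text{for some }|\iota|\le L.
\]
These tubes are at mutual distance at least $\delta^{C_1}$ for a
sufficiently large constant $C_1$. Indeed, $\Psi z_j$ and $\beta_\iota$
are $\delta^{-C}$-Lipschitz on each stage. Two closer points of
$\mathcal T_j$ and $\mathcal T_{j'}$ in the same stage would give
$|\chi|\le2L+1$ for $\xi=z_j-z_{j'}$, because $\beta_\iota$ is linear in
$\iota$. Two such points in adjacent stages would give $|\chi|\le3L+1$
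at the common endpoint, for the longer stage and $\iota=0$. Both
contradict $z_j-z_{j'}\notin\mathcal D$.

\emph{Step 3: the control and its decoder.}
Put $z=z_j$ if $x(0)$ lies in the $j$th cube, and $z=x(0)$ if it lies in
none. Apply Lemma~\ref{lem:regulate} with $y(0)=x(0)-z$, and set
\[
 \bar x=\Psi z+y,\qquad \bar u=K\Psi z+v .
\]
The energy is at most $C\rho L$, and the fourth moments of $\bar x(t)$
and $\bar u(t)$ are at most $\delta^{-C}$.

On $[\delta,1-\delta]$, mollification gives a smooth $f$ equal to
$\Phi z_j$ near $\mathcal T_j$, bounded together with its first two
derivatives by $\delta^{-C}$. At each such time, $\bar x$ lies in its
own tube except with probability $Ce^{-cL^2}$. The integrals in $V$ over
this interval are thus at most $\delta^{-C}e^{-cL^2}$.

Outside $[\delta,1-\delta]$ let $f=\Phi\Psi^{-1}x$. There
$\|\nabla f\|\le C$ and $\mathcal Lf=-\Phi\Psi^{-1}BKy$. By
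\eqref{eq:magnify} and Lemma~\ref{lem:regulate}(b),
\[
 \|\mathcal Lf\|_2\le\frac{C\rho\sqrt\delta}{1+\rho\vartheta},
\]
and the two jumps have norm at most $C\sqrt\delta$. Hence
$V\le CL\sqrt\delta$. Lemma~\ref{lem:forget} yields a state feedback
with error $C\delta L^2$ and energy $C\rho L$. Replacing $\delta$ by a
power of $1/2$ comparable to $\delta/L^3$ finishes the proof.
\end{proof}

\section{The case of a common channel}

In this section $\range(Q)=\range(B)$, so $G=BG_0$ with $G_0$
invertible. The state can now be held in a tube with probability one.

\begin{lemma}\label{lem:confine}
Let $h>0$ be $C_0$-Lipschitz on $[0,1]$. The system
$\dd y=(Ay+Bv)\dd t+G\,\dd w$, $y(0)=0$, has a causal control such that
\[
 |D_{h(t)}^{-1}y(t)|\le\tfrac13,\qquad \E|v(t)|^2\le C/h(t)
\]
for all $t$, where $C$ depends only on $C_0$ and the data.
\end{lemma}

\begin{proof}
Let $P\succ0$ solve $A^\T P+PA=PBB^\T P-2I$. Fix $\omega$ so large that
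$|\eta|^2\ge2+\tr(PQ)$ whenever $\eta^\T P\eta=\omega$. Let
$H=\diag(\ell_i-\frac12)$ and $b=\mu h$, where $0<\mu\le1$ and
$2\mu C_0\|PH\|\le1$. Put
\[
 \eta=D_b^{-1}y,\quad \psi=\frac1{\omega-\eta^\T P\eta},\quad
 v=-\frac{\psi^2}{\sqrt b}B^\T P\eta .
\]
Until $\eta$ leaves the ellipsoid $\eta^\T P\eta<\omega$, it solves
\[
 \dd\eta=b^{-1}(A-\dot bH-\psi^2BB^\T P)\eta\,\dd t+b^{-1/2}G\,\dd w .
\]
Since $|G^\T P\eta|\le C|B^\T P\eta|$, the drift of $\psi^4$ is at most
\[
 \frac{4\psi^5}{b}
 \bigl[\tr(PQ)-|\eta|^2+(1+C\psi-2\psi^2)|B^\T P\eta|^2\bigr].
\]
The bracket is at most $-1$ for large $\psi$, so the drift is at most
$(C-\psi^4)/b$. Stopping when $\psi$ reaches a large value, and letting
that value increase, shows that $\eta$ never leaves the ellipsoid and
that $\sup_t\E\psi^4\le C$. This bounds $\E|v|^2$. Finally,
$|D_h^{-1}y|\le\sqrt\mu\,|\eta|\le1/3$ for small $\mu$.
\end{proof}

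\begin{proposition}\label{prop:common}
Suppose that $\range(Q)=\range(B)$ and $m<n$. For every
$\Phi\in\R^{n\times n}$ of rank $r\ge1$,
\[
 \En_{\rm fb}\asymp\delta^{-r/(n+\nu)}L .
\]
\end{proposition}

\begin{proof}[Proof of the lower bound]
Let $\mathrm I$ denote mutual information. The state $x(1)$ estimates
the $r$-dimensional Gaussian vector $\Phi x(0)$ with mean-square error
at most $\delta$, and Gaussians maximize entropy at given variance.
Hence $\mathrm I(x(0);x(1))\ge\frac r2L-C$. The closed loop is Markov,
so data processing gives
\begin{equation}
 \mathrm I\bigl(x(a);x(a+h)\bigr)\ge\tfrac r2L-C
 \label{eq:dpi}
\end{equation}
on every subinterval $[a,a+h]$.

For $t=1,\frac12,\frac14,\ldots$ put
$\En_t=\int_0^t\sqrt{s/t}\;\E|u(s)|^2\dd s$. Summing a geometric series
gives $\sum_t\En_t\le4\En$. By the Cauchy--Schwarz inequality,
$\E(\int_0^t|u|)^2\le2t\En_t$, and so
\begin{equation}
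 \E x_i(s)^2\le C(1+t^{2\ell_i-1}\En_t),\qquad s\le t.
 \label{eq:spread}
\end{equation}
Divide $[t/2,t]$ into $\lfloor\En_t\rfloor+1$ equal parts. One of them,
$[a,a+h]$, carries energy at most $\sqrt2$, and $h\ge t/(2+2\En_t)$.

We use F\"ollmer's entropy bound \cite[Proposition~1]{Lehec}: for
adapted $b$, the law of $w+\int b$ has relative entropy at most
$\frac12\E\int|b|^2$ with respect to Wiener measure. Take $b=G_0^{-1}u$
and condition on $x(a)$. The conditional density $p$ of $x(a+h)$ then
satisfies $\E\log(p/p_0)\le C$, where $p_0$ is the uncontrolled
transition density. By scaling, $p_0\le Ch^{-\nu/2}$. Let $\pi$ be the
centered Gaussian density with covariance $\diag(\E x_i(a+h)^2)$. Then
\begin{align*}
 \mathrm I\bigl(x(a);x(a+h)\bigr)
 &\le\E\log(p/p_0)+\E\log(p_0/\pi)\\
 &\le C-\tfrac\nu2\log h+\tfrac12\sum_i\log\E x_i(a+h)^2 .
\end{align*}
Combining this with \eqref{eq:dpi}, \eqref{eq:spread} and
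$\sum_i(2\ell_i-1)=\nu$ yields
\[
 \delta^{-r}\le C(1+\En_t)^\nu\prod_i(t^{1-2\ell_i}+\En_t)
 \le C(t^{1-2n}+\En_t)^{n+\nu}.
\]
Thus $\En_t\ge c\delta^{-r/(n+\nu)}$ for at least $cL$ dyadic values of
$t$. Summation proves the bound.
\end{proof}

\begin{proof}[Proof of the upper bound]
We attach a random path to each possible destination. The state follows
a track that carries this path, inside a tube that narrows whenever a
track with another destination comes near.

\emph{Step 1: destinations and tracks.}
Put $\xi=x(0)$ if $|x(0)|\le L$, and $\xi=0$ otherwise. In an
orthonormal basis of $\range(\Phi)$, round each coordinate $a$ of
$\Phi\xi$ toward zero to a number $\tan(i\sqrt\delta)$, with $i\in\Z$
and $|i|\sqrt\delta<\pi/2$. The rounding error is at most
$(1+a^2)\sqrt\delta$. This gives points $z_1,\ldots,z_M$ and a label
$J=J(\xi)$ with
\[
 M\le C\delta^{-r/2},\quad |z_j|\le CL,\quad
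 \|z_J-\Phi x(0)\|_2\le C\sqrt\delta .
\]
Set $\rho=\delta^{-r/(n+\nu)}$, $t_*=\delta^2$, and
\begin{gather*}
 \theta(t)=\max\{t_*,\min\{t,1-t\}\},\\
 R_t=\sqrt\rho\,D_{\theta(t)},\qquad \tau(t)=\theta(t)/\rho .
\end{gather*}
The \emph{knots} are the times
$t_*,2t_*,4t_*,\ldots,\frac14,\frac34,\frac78,\ldots,1-t_*,1$. Between
consecutive knots, $\theta$ is comparable to their distance.

Let $[\xi]_t$ be $\xi$ rounded down to the lattice $R_t\Z^n$. For each
label $j$ and knot $t$, draw $\zeta_{j,t}$ uniformly from $[0,1]^n$,
independently. At the knots put
\begin{align*}
 \sigma_\xi(t)&=e^{tA}[\xi]_t,&
 \omega_j(t)&=R_t\zeta_{j,t}&&(t\le\tfrac14),\\
 \sigma_\xi(t)&=0,&
 \omega_j(t)&=R_t\zeta_{j,t}+e^{(t-1)A}z_j&&(t\ge\tfrac34),
\end{align*}
and join consecutive values by arcs. The \emph{tracks} are
$\gamma_\xi=\sigma_\xi+\omega_{J(\xi)}$ for $|\xi|\le L$. There are
finitely many, and they have three properties.

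(i) \emph{Their controls are bounded by $C\tau^{-1/2}$.} For consecutive
knots $a<b$, the vector
$R_a^{-1}(\gamma_\xi(b)-e^{(b-a)A}\gamma_\xi(a))$ is bounded by scaling.
On $[\frac14,\frac34]$ this uses $L\le\sqrt\rho$. Now apply
\eqref{eq:arc}.

(ii) \emph{A translate of $R_t[0,1]^n$ contains at most $C$ distinct
points $\sigma_\xi(t)$.} For $t\le\frac14$, \eqref{eq:arc} shows that
$R_t^{-1}(e^{-tA}\sigma_\xi(t)-\xi)$ is bounded. So the relevant $\xi$
lie in a translate of $R_t[-C,C]^n$. On that set, the two roundings that
determine $\sigma_\xi(t)$ take at most $C$ values. For $t\ge\frac14$,
note that $[\xi]_{1/4}$ takes at most $2^n$ values in all.

(iii) \emph{The law of $\omega_j(t)$ is supported in a translate of
$R_t[-C,C]^n$ and has density at most $C/\det R_t$.} On $[0,1]$, the
value of an arc at time $s$ is a linear function of its two endpoints.
This function is onto. That is clear for $s=0$, and for $s>0$ the final
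endpoint enters through the invertible matrix
$W_se^{(1-s)A^\T}W_1^{-1}$. By compactness, the largest $n\times n$
minor is bounded away from zero, uniformly in $s$. Rescale, and
condition on the $n$ random coordinates outside that minor.

\emph{Step 2: close encounters are rare.}
Let $\mathsf N(x)=\max_i|x_i|^{1/(\ell_i-1/2)}$, so that
$\mathsf N(x)\le h$ means $x\in D_h[-1,1]^n$. For $t\ge t_*$ define
\[
 h_\xi(t)=\min\Bigl\{\tau(t),\min_{J(\xi')\ne J(\xi)}
 \mathsf N\bigl(\gamma_\xi(t)-\gamma_{\xi'}(t)\bigr)\Bigr\},
\]
and extend $h_\xi$ as a constant to $[0,t_*]$.

This function is $C$-Lipschitz. To check this, let $\Delta$ be a
difference of tracks with $0<\mathsf N(\Delta)=h<\tau$. Then
$|\dot\Delta_i|\le Ch^{\ell_i-3/2}$. For $\ell_i=1$ this is (i), and for
$\ell_i\ge2$ it holds because $\dot\Delta_i$ is a coordinate of $\Delta$
of level $\ell_i-1$. The chain rule at a maximizing index gives
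$|\dd\mathsf N(\Delta)/\dd t|\le C$ almost everywhere on this set.

Condition on $\omega_{J(\xi)}$, and let $h\le\tau(t)$. If $h_\xi(t)<h$,
some other $\omega_j(t)$ lies in a box
$\gamma_\xi(t)-\sigma_{\xi'}(t)+D_h[-1,1]^n$. By (ii) and (iii), at most
$C$ such boxes meet its support. Since
$\det R_t=\rho^{(n+\nu)/2}\tau^{\nu/2}$,
\[
 \mathbb P\{h_\xi(t)<h\}\le\frac{CMh^{\nu/2}}{\det R_t}
 \le C\Bigl(\frac h{\tau(t)}\Bigr)^{\nu/2}.
\]
The assumption $m<n$ gives $\nu\ge4$, so the mean of $1/h_\xi(t)$ is at
most $C/\tau(t)$. Also $\int_0^1\dd t/\tau\le C\rho L$. We may therefore
fix the $\zeta_{j,t}$ so that every $1/h_\xi$ is integrable and
\begin{equation}
 \E\int_0^1\frac{\dd t}{h_\xi(t)}\le C\rho L,
 \label{eq:holding}
\end{equation}
where the expectation is now over $x(0)$. A nonnegative Lipschitz
function with integrable reciprocal cannot vanish, so every $h_\xi$ is
positive.

\emph{Step 3: the control and its decoder.}
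Extend $\gamma_\xi$ to $[0,t_*]$ by the arc that starts at $x(0)$. By
\eqref{eq:arc} this arc has energy at most
$C\rho+Ct_*^{-2n}|x(0)-\xi|^2$, whose mean is at most $C\rho$. Let
$\bar x=\gamma_\xi+y$, with $y$ given by Lemma~\ref{lem:confine} for
$h=h_\xi$. By (i) and \eqref{eq:holding}, the total energy satisfies
$\bar\En\le C\rho L$. Moreover $\sup_t\|\bar u(t)\|_2<\infty$.

Let $\mathcal T_j$ be the compact set of pairs $(t,x)$ with
$t\in[t_*,1]$ and $|D_{h_\xi(t)}^{-1}(x-\gamma_\xi(t))|\le\frac13$ for
some $\xi$ of label $j$. These sets are disjoint. A common point, with
$\Delta=\gamma_\xi(t)-\gamma_{\xi'}(t)$ and
$h=\mathsf N(\Delta)\ge\max\{h_\xi(t),h_{\xi'}(t)\}$, would give
$1=|D_h^{-1}\Delta|_\infty\le\frac23$.

Take $f=\Phi x$ on $[0,t_*)$ and $f(1,x)=x$. On $[t_*,1)$ let $f$ be a
smooth compactly supported function equal to $z_j$ near $\mathcal T_j$.
The process stays in $\mathcal T_J$, so the integrands in $V$ vanish on
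$(t_*,1)$. The interval $[0,t_*]$ and the jump at $t_*$ contribute at
most $C\sqrt\delta+C\sqrt{t_*(1+\bar\En)}$. The jump at $1$ contributes
at most $C\sqrt{\rho t_*}$. Since $\rho\le\delta^{-1/2}$, we obtain
$V\le C\sqrt\delta$, and Lemma~\ref{lem:forget} applies.
\end{proof}

\begin{remark}
The lower bound uses the feedback only through the Markov property. It
therefore holds for every adapted control under which the state is
Markov, however irregular the law may be. The upper bound places no
condition on the sign of $\det\Phi$.
\end{remark}

\section{Passage to an arbitrary controllable pair}
\label{sec:general}

Let $(A,B)$ be controllable and $T>0$. By Brunovsk\'y's theorem
\cite{Bru}, there are invertible matrices $S,S'$ and a gain $K_0$ such
that
\[
 x=S\hat x,\qquad u=K_0x+S'\hat u
\]
turns $(A,B)$ into chains of integrators of lengths
$\kappa_1,\ldots,\kappa_m$. This substitution preserves the three
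classes of controls, the depth $d$, and the relation
$\range(Q)=\range(B)$. It conjugates $\Phi$, which preserves its rank
and determinant, and it changes the error by bounded factors.

In either description, variation of constants gives
$\sup_t\E|x(t)|^2\le C(1+\En)$. The two energies therefore satisfy
$1+\En\asymp1+\hat\En$. Finally, replacing $\hat x(t)$ by
$D_T^{-1}\hat x(Tt)$ makes the horizon equal to one and preserves the
chains, the energy and all hypotheses. Hence \eqref{eq:mem} and
Propositions~\ref{prop:linear}--\ref{prop:common} hold, under their
stated assumptions, for every controllable pair and every horizon.

\section{Conclusion}

The extension to additive noise in \cite{Addendum} cannot be carried
from covariances to transition maps in $\GLp$ by linear feedback of
bounded energy. Proposition~\ref{prop:linear} gives the exact rate of
divergence for every nonzero $Q$. Nonlinear state feedback improves on
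it in two different ways. With distinct channels, under the hypotheses
of Proposition~\ref{prop:distinct}, it matches a controller with memory
up to logarithms. With a common channel and $m<n$ it remains
polynomially more expensive, with an exponent set by the rank of $\Phi$
and the controllability indices.

We have not determined $\En_{\rm fb}$ in every case. For $m=d=1$ and
$\Phi\in\GLp$, our bounds place it between $c\delta^{-2}$ and
$C\delta^{-3}$. Nonlinear feedback for $\range(Q)\subsetneq\range(B)$,
or for $m=n$, is not treated here.

\end{document}
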